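\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\z}{\mathbf z}
\newcommand{\zv}{\vec z}
\newcommand{\ep}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{A Short Proof of the Sample Bounds for\\ Learning Internal Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baxter proved that $n$ tasks sharing an internal representation can be learnt
from $m=O(a+b/n)$ examples each, where $a$ measures the capacity of the
task-specific functions and $b$ that of the representations. He also proved
that $n=O(b)$ tasks make the representation reliable on new tasks. In this
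paper both results are given short, complete proofs. The relative deviation in
which they are stated is replaced by a {\em linear} form, whose exponential
moment is bounded by expanding one product. The only probabilistic inequalities
used are those of Jensen and Markov. The leading constants fall from $8$ to $1$
and from $32$ to $6$, and in the second result the bound on $m$ no longer
involves the representation space.
\end{abstract}

\section{Introduction}

A learner facing many related tasks should have to pay only once for what they
have in common. Baxter \cite{colt} made this precise for hypotheses made of a
shared {\em representation} followed by a task-specific {\em output function}.
His main theorem says that the sampling cost of the representation is divided
among the $n$ tasks. A second theorem says how many tasks are needed before the
representation can be trusted on new ones.

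The proofs are sketched in \cite{colt}. They rest on a uniform convergence
theorem proved in \cite{thesis} (see also \cite{jair}) by the method of Pollard
\cite{pollard} and Haussler \cite{haussler}, which works with tail
probabilities of the ratio $d_\nu(u,v)=|u-v|/(\nu+u+v)$. A Chebyshev estimate,
valid for large enough $m$, brings in a second sample. Metric properties of
$d_\nu$ transfer the deviation to that sample and then to a finite cover.
Hoeffding's inequality is applied to a random permutation, and the
data-dependent exponent is minimised. The second theorem needs all of this,
together with uniform convergence over a space of probability measures. Later
analyses by Gaussian averages \cite{mpr} give additive bounds in terms of other
complexities, and do not contain these relative bounds.

Most of that work is caused by the ratio. The inequality $d_\nu(u,v)>\alpha$
just says that one of the two linear forms $\pm(u-v)-\alpha(u+v)$ exceeds
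$\alpha\nu$. A linear form commutes with expectation, so the second sample
enters by Jensen's inequality, at no cost and for every $m$. It also commutes
with averaging, so its exponential is a product over the examples, and each
factor is handled by an inequality between two numbers. The Chebyshev step, the
metric properties of $d_\nu$, the conditional tail bound and the minimisation
all drop out. What remains is one lemma with a proof of a few lines, from which
each theorem follows directly.

The ingredients have precedents. Symmetrisation under a convex function is
classical \cite[section 2.3]{vw}. A negative term that absorbs the variance is
the idea behind the offset processes of Liang, Rakhlin and Sridharan \cite{lrs}
and the shifted symmetrisation of Zhivotovskiy and Hanneke \cite{zh};
inequality \eqref{two} below is a variant of the estimate underlying the
finite-class lemma of \cite{lrs}. Related exponential bounds on a double sample
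appear in \cite{catoni,sz,zhang}. The closest recent argument is that of Portier
\cite{portier}, who obtains relative deviation bounds by applying Jensen's
inequality to an exponential moment. His bounds concern identically distributed
data and shatter coefficients. They retain a square-root normalisation, which
calls for a convexity lemma and different treatment of the two tails; neither is
needed for a linear form. The two-stage cover used for theorem \ref{thm1} is
Baxter's. Treating a whole training set as one observation, as is done for
theorem \ref{thm2}, follows Maurer \cite{maurer} and \cite{mpr}. The
contribution here is to combine these ideas into a short proof of Baxter's
theorems that loses nothing in the constants or the covering radii.

Section \ref{frame} fixes the notation and section \ref{results} states the
theorems. They are proved in appendix \ref{proofs}, and measurability is dealt
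with in appendix \ref{meas}.

\section{Mathematical framework}
\label{frame}

The setting is that of \cite{colt}. Examples lie in $Z=X\times Y$, and a
{\em task} is a probability measure $P$ on $Z$. There is a set $\F$ of
representations $f\colon X\to V$, a set $\G$ of output functions
$g\colon V\to A$, and a loss $l\colon Y\times A\to[0,M]$. Put
$l_{g\circ f}(x,y)=l(y,g(f(x)))$. The mean of a function $h$ under $P$ is
written $\av hP$, and its average over the entries of $\zv\in Z^m$ is written
$\av h{\zv}$. An {\em $(n,m)$-sample} $\z$ is a matrix with $n$ independent rows
$\zv_1,\dots,\zv_n\in Z^m$. It can arise in two ways.

In the first, tasks $\vec P=(P_1,\dots,P_n)$ are fixed and $\zv_i$ has law
$P_i^m$. A hypothesis consists of one $f\in\F$ and a list
$\vec g=(g_1,\dots,g_n)\in\G^n$. Its empirical and true losses are
\[
E(\vec g\circ f,\z)=\frac1n\sum_{i=1}^n\av{l_{g_i\circ f}}{\zv_i},
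\qquad
E(\vec g\circ f,\vec P)=\frac1n\sum_{i=1}^n\av{l_{g_i\circ f}}{P_i}.
\]

In the second, the tasks are themselves drawn independently from an
{\em environment} $Q$, so each row has law $\rho=\int P^m\,dQ(P)$. Now only $f$
is assessed, and its empirical and true losses are
\[
E^*_\G(f,\z)=\frac1n\sum_{i=1}^n\inf_{g\in\G}\av{l_{g\circ f}}{\zv_i},
\qquad
E^*_\G(f,Q)=\int\inf_{g\in\G}\av{l_{g\circ f}}{P}\,dQ(P).
\]
In both cases the two losses are compared using
$d_\nu(u,v)=|u-v|/(\nu+u+v)$.

\section{Sample sizes for good generalisation}
\label{results}

The bounds are expressed through two capacities.

\begin{defn}
For probability measures $R$ on $V\times Y$ and on $Z$ respectively, let
\begin{align*}
d_R(g,g')&=\int|l(y,g(v))-l(y,g'(v))|\,dR(v,y),\\
d^*_R(f,f')&=\int\sup_{g\in\G}|l_{g\circ f}(z)-l_{g\circ f'}(z)|\,dR(z).
\end{align*}
Then $\C(\ep,l_\G)$ is the supremum over $R$ of the least size of an $\ep$-cover
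of $(\G,d_R)$, and $\C^*_{l_\G}(\ep,\F)$ is the same quantity for $(\F,d^*_R)$.
\end{defn}

Only finitely supported $R$ will be used. As in \cite{colt}, the family of loss
classes is assumed throughout to be {\em f-permissible}, a measurability
condition recalled in appendix \ref{meas}.

\subsection{Generalisation on the training tasks}

\begin{thm}
\label{thm1}
Let $0<\alpha,\delta<1$, $\nu>0$ and $\ep_1+\ep_2=\alpha\nu/8$. Let $\z$ be an
$(n,m)$-sample from tasks $P_1,\dots,P_n$, where
\[
m\ge\frac{M}{\alpha^2\nu}\left[\ln\C(\ep_1,l_\G)
+\frac1n\ln\frac{2\,\C^*_{l_\G}(\ep_2,\F)}{\delta}\right].
\]
Then with probability at least $1-\delta$,
\[
d_\nu\bigl(E(\vec g\circ f,\z),E(\vec g\circ f,\vec P)\bigr)\le\alpha
\quad\text{for all } f\in\F,\ \vec g\in\G^n,
\]
and in particular for the output of any learner.
\end{thm}

The proof is in appendix \ref{proof1}. The bound has the form $a+b/n$. Theorem 1
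of \cite{colt} asks for the same inequality with $8M$ in place of $M$ and
$4\C^*_{l_\G}$ in place of $2\C^*_{l_\G}$, so it follows at once.

\subsection{Generalisation to new tasks}

A representation learner is a map $\A$ from samples to $\F$. It is understood to
be measurable, in the sense that the empirical loss of $\A(\z)$ on a further row
$\zv$ is a measurable function of $(\z,\zv)$. No such convention is spelt out in
\cite{colt}. Appendix \ref{meas} shows that it can be omitted for continuously
parametrised output functions, but not in general.

\begin{thm}
\label{thm2}
Let $0<\alpha,\delta<1$, $\nu>0$ and $\ep=\alpha\nu/16$. Let $\z$ be an
$(n,m)$-sample from an environment $Q$, where
\[
n\ge\frac{6M}{\alpha^2\nu}\ln\frac{2\,\C^*_{l_\G}(\ep,\F)}{\delta},
\qquad
m\ge\frac{6M}{\alpha^2\nu}\ln\C(\ep,l_\G).
\]
Then for any representation learner $\A$, with probability at least $1-\delta$,
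\[
d_\nu\bigl(E^*_\G(\A(\z),\z),E^*_\G(\A(\z),Q)\bigr)\le\alpha .
\]
\end{thm}

The proof is in appendix \ref{proof2}. Theorem 2 of \cite{colt} assumes, for
some positive $\ep_1,\ep_2$ with sum $\ep$, that
\[
n\ge\frac{32M}{\alpha^2\nu}\ln\frac{8\,\C^*_{l_\G}(\ep,\F)}{\delta},\qquad
m\ge\frac{32M}{\alpha^2\nu}\left[\ln\C(\ep_1,l_\G)
+\frac1n\ln\frac{8\,\C^*_{l_\G}(\ep_2,\F)}{\delta}\right].
\]
These conditions imply the ones above, because $\C(\ep_1,l_\G)\ge\C(\ep,l_\G)$.

\appendix
\section{Proofs of theorems \ref{thm1} and \ref{thm2}}
\label{proofs}

Fix $0<\beta<1$, put $\lambda=2\beta/M$, and let $D$ be either of the linear
forms
\[
D(u,v)=\pm(u-v)-\beta(u+v).
\]
Its coefficients are at most $2$ in absolute value. For $u,v\in[0,M]$,
\begin{equation}
\label{two}
e^{\lambda D(u,v)}+e^{\lambda D(v,u)}
=2e^{-\lambda\beta(u+v)}\cosh\bigl(\lambda(u-v)\bigr)\le2,
\end{equation}
since $\cosh x\le e^{x^2/2}$ and $(u-v)^2\le M(u+v)$.

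\begin{defn}
Let $\HH$ be a set of lists $h=(h_1,\dots,h_N)$ of functions
$h_k\colon\Omega\to[0,M]$. The {\em trace} of $h$ on
$(\xi,\xi')\in\Omega^N\times\Omega^N$ consists of the $2N$ numbers
$h_k(\xi_k),h_k(\xi'_k)$. Call $\HH$ {\em $(\ep,K)$-coverable} if for each
$(\xi,\xi')$ there is a set of at most $K$ vectors in $[0,M]^{2N}$ such that
every trace is within mean absolute difference $\ep$ of one of them.
\end{defn}

In the lemma, $\HH_\xi$ is either $\HH$ itself or a nonempty subset chosen after
seeing $\xi$. The functions $h_k$ and the suprema $W$ and $\Phi$ are taken to be
measurable; appendix \ref{meas} confirms this for each application.

\begin{lem}
\label{key}
Let $\HH$ be $(\ep,K)$-coverable and let $\xi\in\Omega^N$ have independent
coordinates. Write $\av h\xi=\frac1N\sum_kh_k(\xi_k)$, let $\av h{}$ be its
expectation for fixed $h$, and put
$W=\sup_{h\in\HH_\xi}D(\av h\xi,\av h{})$. Then
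\[
\EE\,e^{\lambda N(W-4\ep)}\le K .
\]
\end{lem}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$ and set
\[
\Phi(\xi,\xi')=\sup_{h\in\HH_\xi}e^{\lambda ND(\av h\xi,\av h{\xi'})}
=\sup_{h\in\HH_\xi}\prod_{k=1}^Ne^{\lambda D(h_k(\xi_k),h_k(\xi'_k))}.
\]
As $D$ is linear, Jensen's inequality in $\xi'$ gives
$\EE\,e^{\lambda NW}\le\EE\,\Phi$.

For $I\subseteq\{1,\dots,N\}$, let $\Phi_I$ be the value of $\Phi$ after
exchanging $\xi_k$ and $\xi'_k$ for all $k\in I$. The exchange preserves the law
of $(\xi,\xi')$, so $\EE\,\Phi_I=\EE\,\Phi$.

Now fix $(\xi,\xi')$ and a set $U$ of at most $K$ vectors $(u_k,v_k)_{k\le N}$
covering the traces. Whatever $I$ is, replacing a trace by its nearest vector in
$U$ changes the logarithm of the product by at most
$\lambda\cdot2\cdot2N\ep$. Bounding each supremum by a sum over $U$, and then
summing over $I$, gives
\[
\sum_I\Phi_I\le e^{4\lambda N\ep}\sum_{(u,v)\in U}\prod_{k=1}^N
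\left(e^{\lambda D(u_k,v_k)}+e^{\lambda D(v_k,u_k)}\right)
\le e^{4\lambda N\ep}K\,2^N
\]
by \eqref{two}. Take expectations and divide by $2^N$.
\end{proof}

By the inequalities of Markov and Jensen respectively, it follows that
\begin{equation}
\label{cons}
\Pr\{W>4\ep+r\}\le Ke^{-\lambda Nr},
\qquad
\EE\,W\le4\ep+\frac{\ln K}{\lambda N}.
\end{equation}

\subsection{Proof of theorem \ref{thm1}}
\label{proof1}

Let $\xi$ consist of the $N=nm$ entries of $\z$. Each hypothesis gives a list
$h$ that applies $l_{g_i\circ f}$ to the entries of row $i$. Then $\av h\xi$ and
$\av h{}$ are its empirical and true losses. Let $\HH_\xi=\HH$ be the set of all
these lists.

Given two samples, let $R_i$ be the empirical measure of the $2m$ entries in
their $i$th rows, and put $R=\frac1n\sum_iR_i$. Take a smallest $\ep_2$-cover of
$(\F,d^*_R)$. For each $f'$ in it and each $i$, take a smallest $\ep_1$-cover of
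$\G$ with respect to the image of $R_i$ under $(x,y)\mapsto(f'(x),y)$.
Approximate $f$ by some $f'$, and then each $g_i$ by some $g'_i$ in the
corresponding cover. The mean absolute difference of the traces is
\[
\frac1n\sum_i\av{|l_{g_i\circ f}-l_{g'_i\circ f'}|}{R_i}
\le d^*_R(f,f')+\frac1n\sum_i\av{|l_{g_i\circ f'}-l_{g'_i\circ f'}|}{R_i}
\le\ep_2+\ep_1 .
\]
So $\HH$ is $(\alpha\nu/8,K)$-coverable with
$K=\C^*_{l_\G}(\ep_2,\F)\,\C(\ep_1,l_\G)^n$.

Take $\beta=\alpha$. If some hypothesis has $d_\nu>\alpha$, then $W>\alpha\nu$
for one of the two signs in $D$. By \eqref{cons} with $r=\alpha\nu/2$, this has
probability at most $2Ke^{-\alpha^2\nu nm/M}\le\delta$. \qed

\subsection{Proof of theorem \ref{thm2}}
\label{proof2}

Take $\beta=\alpha/3$ and put
$L_f(\zv)=\inf_{g\in\G}\av{l_{g\circ f}}{\zv}$. Three numbers will be compared:
\[
u_f=E^*_\G(f,\z)=\frac1n\sum_iL_f(\zv_i),\qquad
v_f=\av{L_f}{\rho},\qquad
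w_f=E^*_\G(f,Q).
\]

First let $\xi$ consist of the $N=n$ rows of $\z$. Since
\[
|L_f(\zv)-L_{f'}(\zv)|\le
\bigl\langle\sup_{g}|l_{g\circ f}-l_{g\circ f'}|\bigr\rangle_{\zv},
\]
the set of lists $(L_f,\dots,L_f)$ is $(\ep,\C^*_{l_\G}(\ep,\F))$-coverable:
use a cover of $\F$ for the empirical measure of all $2nm$ entries. Let
$\HH_\xi$ contain only the list for $f=\A(\z)$. By \eqref{cons} with
$r=\alpha\nu/4$ and both signs, this $f$ satisfies
\begin{equation}
\label{first}
|u_f-v_f|\le\beta(u_f+v_f)+\alpha\nu/2,
\end{equation}
except with probability at most
$2\,\C^*_{l_\G}(\ep,\F)e^{-\alpha^2\nu n/(6M)}\le\delta$.

Next fix any $f$ and any task $P$, and let $\xi=\zv$ have law $P^m$. The set of
lists $(l_{g\circ f},\dots,l_{g\circ f})$, $g\in\G$, is
$(\ep,\C(\ep,l_\G))$-coverable. Let $\HH_\xi$ be this whole set and take
$D(u,v)=(1-\beta)v-(1+\beta)u$. This form decreases in $u$ and increases in $v$,
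so
\[
D\bigl(L_f(\zv),\inf_g\av{l_{g\circ f}}{P}\bigr)
\le\sup_gD\bigl(\av{l_{g\circ f}}{\zv},\av{l_{g\circ f}}{P}\bigr)=W .
\]
By \eqref{cons} and the condition on $m$, $\EE\,W\le\alpha\nu/2$. Averaging the
left side over $\zv$ and then over $P$ gives $D(v_f,w_f)\le\alpha\nu/2$. Also
$v_f\le w_f$, because the mean of an infimum is at most the infimum of the
means. Hence every $f$ satisfies
\begin{equation}
\label{second}
0\le w_f-v_f\le\beta(v_f+w_f)+\alpha\nu/2 .
\end{equation}

Adding \eqref{first} and \eqref{second} for $f=\A(\z)$, and using $v_f\le w_f$,
\[
|u_f-w_f|\le\beta(u_f+3w_f)+\alpha\nu\le\alpha(\nu+u_f+w_f).
\]
Thus $d_\nu(u_f,w_f)\le\alpha$. \qed

\section{Measurability}
\label{meas}

\begin{defn}[\cite{colt}]
Give $Z$ the $\sigma$-algebra generated by the functions $l_{g\circ f}$. The
family of classes $\{l_{g\circ f}:g\in\G\}$, $f\in\F$, is {\em f-permissible} if
it equals the family of classes $\{\phi(\cdot,t,s):t\in T\}$, $s\in S$, for some
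analytic subsets $S,T$ of Polish spaces and some product-measurable
$\phi\colon Z\times T\times S\to[0,M]$.
\end{defn}

The maps $P\mapsto P(B)$ are taken to be measurable, as the definition of $\rho$
requires. Random variables need only be universally measurable, that is,
measurable for the completion of every probability measure; Fubini's theorem
holds for bounded functions of this kind. One standard fact is used, the
projection theorem (\cite[theorem III.23]{cv}, \cite[appendix C]{pollard}): if
$\Omega$ is a measurable space, $J$ is an analytic subset of a Polish space and
$\psi\colon\Omega\times J\to\mathbb R$ is bounded and product-measurable, then
$\sup_{j\in J}\psi(\cdot,j)$ is universally measurable.

With $J=T^n\times S$ this covers $W$ and $\Phi$ in theorem \ref{thm1}. With
$J=T$ it covers them in the derivation of \eqref{second}, and it also covers
$L_f$ and $P\mapsto\inf_g\av{l_{g\circ f}}P$. In the derivation of \eqref{first}
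the supremum is over one element, so $W$ and $\Phi$ are measurable because
$(\z,\zv)\mapsto L_{\A(\z)}(\zv)$ is. This completes the proofs.

\subsection{The convention on learners}

The following two remarks are not used above.

First, the convention preceding theorem \ref{thm2} is mild. By the projection
theorem it holds whenever the learner selects the index $s$ measurably. If
$\phi$ is continuous in $t$, then $L_f$ is a countable infimum and so is
product-measurable in $(\zv,s)$. One may then take $\HH_\xi=\HH$ in deriving
\eqref{first}, and theorem \ref{thm2} holds for all $f\in\F$ simultaneously.

Second, some such convention is unavoidable, here and in \cite{colt}. The
example adapts one of Durst and Dudley \cite{dd}. Let $X$ be the irrationals in
$(0,1)$. Under the axiom of constructibility, $X$ has a well-ordering of type
$\omega_1$ for which the sequences $e$ enumerating an initial segment form the
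projection of a coanalytic set $S_0\subseteq S=X^{\mathbb N}\times X$
\cite[chapter 25]{jech}. For $s=(e,e')$, let $B_s$ be the range of $e$ if
$s\in S_0$, and $X$ otherwise. These sets form a chain, and each finite set lies
in a countable one. The relation $x\in B_s$ is analytic, so it is the projection
of a Borel set $\Gamma$ of triples $(s,x,q)\in S\times X\times X$.

Let $Y$ be a single point, $l(y,a)=a$ on $A=[0,2]$, and
$f_s(x)=(x,1_{B_s}(x))$. Let $\G$ consist of the functions
$g_p(x,c)=1-c\,1\{x=p\}$, $p\in X\cup\{0\}$, together with $g_*(x,c)=1+x$, which
makes the $\sigma$-algebra on $Z$ the Borel one. The family is f-permissible:
take $\phi(x,(p,q),s)=1-1\{x=p,\ (s,x,q)\in\Gamma\}$, with one more index for
$g_*$. Both capacities are at most $2+1/\ep$, since at most $1/\ep$ points have
mass above $\ep$ and $d^*_R(f_s,f_{s'})=|R(B_s)-R(B_{s'})|$. Let each task be a
point mass at a uniformly distributed point, and let $\A$ return an $f_s$ with
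$B_s$ countable and containing the sample. For all $n$ and $m$ its empirical
loss is $0$ and its true loss is $1$. So if the usual axioms of set theory are
consistent, they cannot prove the second theorem for entirely arbitrary maps
$\A$.

\begin{thebibliography}{99}

\bibitem{colt}
J.~Baxter. Learning internal representations. In {\em Proc.\ COLT}, 1995.
arXiv:1911.05781.

\bibitem{thesis}
J.~Baxter. {\em Learning Internal Representations}. PhD thesis, Flinders
University of South Australia, 1995. arXiv:1911.03731.

\bibitem{jair}
J.~Baxter. A model of inductive bias learning. {\em J. Artificial Intelligence
Res.}, 12:149--198, 2000.

\bibitem{cv}
C.~Castaing and M.~Valadier. {\em Convex Analysis and Measurable
Multifunctions}. Springer, 1977.

\bibitem{catoni}
O.~Catoni. {\em PAC-Bayesian Supervised Classification}. Institute of
Mathematical Statistics, 2007.

\bibitem{dd}
M.~Durst and R.~M. Dudley. Empirical processes, Vapnik--Chervonenkis classes and
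Poisson processes. {\em Probab. Math. Statist.}, 1:109--115, 1980.

\bibitem{haussler}
D.~Haussler. Decision theoretic generalizations of the PAC model for neural net
and other learning applications. {\em Inform. Comput.}, 100:78--150, 1992.

\bibitem{jech}
T.~Jech. {\em Set Theory}. Third edition, Springer, 2003.

\bibitem{lrs}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization
through offset Rademacher complexity. In {\em Proc.\ COLT}, 2015.
arXiv:1502.06134.

\bibitem{maurer}
A.~Maurer. Transfer bounds for linear feature learning. {\em Machine Learning},
75:327--350, 2009.

\bibitem{mpr}
A.~Maurer, M.~Pontil, and B.~Romera-Paredes. The benefit of multitask
representation learning. {\em J. Mach. Learn. Res.}, 17(81):1--32, 2016.

\bibitem{pollard}
D.~Pollard. {\em Convergence of Stochastic Processes}. Springer, 1984.

\bibitem{portier}
F.~Portier. A uniform relative deviation inequality for VC-subgraph classes.
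arXiv:2607.11719, 2026.

\bibitem{sz}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional
mutual information. In {\em Proc.\ COLT}, 2020.

\bibitem{vw}
A.~W. van der Vaart and J.~A. Wellner. {\em Weak Convergence and Empirical
Processes}. Springer, 1996.

\bibitem{zhang}
T.~Zhang. {\em Mathematical Analysis of Machine Learning Algorithms}. Cambridge
University Press, 2023.

\bibitem{zh}
N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: beyond local
Rademacher complexities. {\em Theoret. Comput. Sci.}, 742:27--49, 2018.

\end{thebibliography}
\end{document}
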